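\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1.05in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\br{{\bf r}}
\def\bc{{\bf c}}
\def\bn{{\bf n}}
\def\be{{\bf e}}
\def\bt{{\bf t}}
\def\bY{{\bf Y}}
\def\bI{{\bf I}}
\def\cE{\mathcal{E}}
\def\diff{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\ee}{{\rm e}}
\numberwithin{equation}{section}

\begin{document}
\parskip=5pt

\title{Annealed Langevin Monte Carlo with Cluster Reflections:\\
Polynomial-Time Sampling of Allen--Cahn Fields\\ and $O(N)$ Ferromagnets for $N\le4$}
\author{Claude}
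\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study annealed Langevin Monte Carlo for ferromagnetic Allen--Cahn ($\phi^4$) fields with $N\le4$ real components and no external field. We follow each unadjusted Langevin step by a lazy cluster reflection of Wolff's type. The resulting Jarzynski-weighted chain, run along the geometric path from a standard Gaussian, samples the target and estimates its normalizing constant to accuracy $\varepsilon$. The number of steps is polynomial in the number of sites, in $1/\varepsilon$, and in a bound on the coefficients and the inverse quartic coefficients. This holds on every finite graph and at every temperature. For spins of unit length, we prove that Wolff's algorithm for the XY, Heisenberg and $O(4)$ ferromagnets has a spectral gap that is at least inverse polynomial in the number of sites and the coupling strength, again on every graph. Both results rest on a Poincar\'e inequality for the amplitudes of bounded spins whose constant does not depend on the couplings.
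\end{abstract}

\section{Introduction}

Drawing samples from a density $\rho\propto\ee^{-V}$ and computing its normalizing constant are basic tasks in statistics and statistical physics. Langevin algorithms are efficient when $V$ is smooth and convex, but energy barriers can make them exponentially slow. The usual remedy is to anneal from a Gaussian and to correct the lag of the chain by importance weights \citep{jarzynski1997,neal2001}.

\citet{huang2026} combines annealed Langevin steps, Jarzynski weights and a probability-flow ODE, and reports that the method finds both phases of a discretized Allen--Cahn field with 64 sites. His error bound describes the dependence on the number of particles. It does not say how the cost grows when the mesh is refined, the temperature is lowered, or the annealing path crosses a phase transition. For vector-valued fields, which have vortices and a continuum of ground states, it is not clear in advance that any algorithm is efficient.

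Here we give a polynomial bound for fields with up to four components, on an arbitrary graph. The reweighting identity of \citet{huang2026} permits general transition kernels, and we use this freedom to add one move to the Langevin step: the cluster reflection of \citet{wolff1989} and \citet{brower1989}.

The proof splits each spin into two blocks of at most two components and studies the lengths of the blocks, which we call amplitudes. In a suitable partial order the law of the amplitudes is log-supermodular, so a single linear statistic controls its spectral gap. That statistic can be chosen to average to zero over global rotations of the field. A global rotation costs no energy, and so the statistic relaxes quickly at every temperature.

We prove the following, for nonnegative couplings, $N\le4$ components and zero external field.
\begin{itemize}
\item For $d$ spins of length at most $R$, with site potentials that are convex in the squared length, the amplitudes satisfy a Poincar\'e inequality with constant $2\pi dR^2$ (Proposition~\ref{prop:amp}).
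\item For Allen--Cahn fields, Langevin dynamics combined with cluster reflections has an inverse polynomial spectral gap, uniformly along the annealing path (Theorem~\ref{thm:gap}).
\item For unit spins, Wolff's algorithm alone has an inverse polynomial spectral gap (Theorem~\ref{thm:wolff}).
\item In both cases, annealing gives a polynomial-time sampler and a polynomial-time randomized approximation of the normalizing constant (Theorem~\ref{thm:main}). The Langevin steps need no Metropolis correction.
\end{itemize}
Polynomial means polynomial in $d$ and in the size of the coefficients (Assumption~\ref{ass:ac} for fields), and in the inverse accuracy where there is one. The exponents are absolute, but large.

\paragraph{Related work.}
For Ising spins, \citet{jerrum1993} approximate the partition function in polynomial time on every graph. \citet{guo2018} prove polynomial mixing of the random-cluster dynamics and hence, by \citet{ullrich2014}, of the Swendsen--Wang algorithm; see also \citet{feng2023}. We use their theorem as an ingredient, and Theorem~\ref{thm:wolff} is its counterpart for continuous spins. For $N\le2$, earlier work suggests other routes to the normalizing constant. The scalar field is a limit of Ising models \citep{simon1973}, and the XY partition function is close to quantities approximated by \citet{jerrum2004} and \citet{bravyi2017}. For $N=3,4$ we know of no earlier polynomial-time algorithm covering all graphs and temperatures. We also know of no such bound for Wolff's algorithm with any $N\ge2$.

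Langevin dynamics for these models has been analyzed at high temperature \citep{bauerschmidt2019}, for the scalar field at bounded susceptibility \citep{bauerschmidt2024}, in mean field \citep{becker2020}, and on paths and cycles \citep{caputo2024}. Local Ising dynamics at low temperature, started from ground states, is studied on particular graph families by \citet{gheissari2023} and \citet{galanis2026}. General guarantees for annealing are expressed through the action of the path \citep{guo2025} or through weak Poincar\'e inequalities along it \citep{hmrw2025}. \citet{agarwal2026} and \citet{son2026} treat the low-temperature limit of a fixed potential.

Several of our tools are classical. The splitting into blocks of at most two components is due to \citet{dunlop1976} and \citet{kunz1976}. Positive association in Wolff's representation was proved by \citet{chayes1998} for $N=2$ and by \citet{campbell1998} for $N=3$. That a monotone dynamics has an increasing slowest mode is also well known; see \citet{nacu2003}. Our treatment of $N=1$ adapts the Gaussian inequality of \citet{brydges1982}. The new step is to combine monotonicity with rotation invariance to obtain a lower bound on a spectral gap.

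Section~\ref{sec:method} defines the models and the reflection move and states the amplitude inequality. Section~\ref{sec:alg} describes the sampler, and Section~\ref{sec:error} states its guarantees. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Sampling via Langevin Steps and Cluster Reflections}\label{sec:method}

Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $|\cdot|$ is the Euclidean norm.

\subsection{Allen--Cahn Fields and Unit Spins}

A configuration is $\bx=(x_1,\dots,x_d)$ with $x_u\in\bR^N$. Its energy is
\begin{equation}\label{eq:V}
V(\bx)=\sum_{u}U_u(|x_u|^2)-\sum_{u<v}J_{uv}\,x_u\cdot x_v .
\end{equation}

\begin{assump}\label{ass:ferro}
We have $1\le N\le4$. The matrix $J$ is symmetric, with nonnegative entries and zero diagonal. Each $U_u:\bR\to\bR$ is smooth and convex.
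\end{assump}

Assumption~\ref{ass:ferro} is in force throughout the paper. It puts no restriction on the graph of nonzero couplings. Convexity is required only in the variable $|x_u|^2$, so the double well $(1-|x_u|^2)^2$ is allowed. Write $\bar J=\max_u\sum_vJ_{uv}$.

We consider three targets $\rho$. The \emph{bounded model} of radius $R$ has density proportional to $\ee^{-V}$ on $\{\max_u|x_u|\le R\}$. The \emph{unit-spin model} has $U_u=0$ and density proportional to $\ee^{-V}$ with respect to the uniform probability measure on $(S^{N-1})^d$. For it we set $R=1$, and gradients in $\bx$ are taken along the spheres. The cases $N=1,2,3$ are the Ising, XY and Heisenberg models. The \emph{Allen--Cahn field} has density proportional to $\ee^{-V}$ on all of $\bR^{dN}$, with the following potentials.

\begin{assump}\label{ass:ac}
$U_u(y)=g_uy^2+b_uy$, and $\Gamma\ge2$ is a number such that
\[
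\Gamma^{-1}\le g_u\le\Gamma,\qquad |b_u|\le\Gamma,\qquad \bar J\le\Gamma .
\]
\end{assump}

\subsection{Cluster Reflections}\label{sec:wolff}

Given $\bx$ and a unit vector $\bn\in\bR^N$, declare each pair $uv$ open, independently, with probability
\begin{equation}\label{eq:bond}
1-\exp\bigl\{-2J_{uv}\,[(\bn\cdot x_u)(\bn\cdot x_v)]_+\bigr\}.
\end{equation}
Choose a site uniformly at random. For every $v$ in its connected component of open pairs, replace $x_v$ by $x_v-2(\bn\cdot x_v)\bn$. Call the result $\tilde\bx$. A \emph{cluster reflection}, or one step of Wolff's algorithm, is this move with $\bn$ uniform on $S^{N-1}$.

To interpret the move, condition on the components of the spins orthogonal to $\bn$ and on the numbers $|\bn\cdot x_u|$. The signs of $\bn\cdot x_u$ then form an Ising model with couplings $J_{uv}|\bn\cdot x_u||\bn\cdot x_v|$, and the open pairs are its random-cluster bonds \citep{edwards1988}. Given the bonds, the clusters carry independent fair signs. The move is therefore reversible for each of the three targets, and it preserves every $|x_u|$. Its Dirichlet forms are
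\[
\cE_{\bn}(f)=\tfrac12\,\bE\bigl(f(\tilde\bx)-f(\bx)\bigr)^2,\qquad
\cE(f)=\int\cE_{\bn}(f)\,\sigma(\diff\bn),
\]
where $\bx\sim\rho$ and $\sigma$ is the uniform probability measure on the sphere.

\subsection{Amplitudes and Monotonicity}

Write $x_u=(x'_u,x''_u)\in\bR^p\times\bR^q$, where $(p,q)=(1,0),(1,1),(1,2),(2,2)$ for $N=1,2,3,4$. The \emph{amplitudes} are $r'_u=|x'_u|$ and $r''_u=|x''_u|$, and $\br=(\br',\br'')$ collects them. For $N=1$ the second block is absent.

A nonnegative function $\mu$ on $\bR^n$ is \emph{log-supermodular} if $\mu(\bz\vee\tilde\bz)\mu(\bz\wedge\tilde\bz)\ge\mu(\bz)\mu(\tilde\bz)$, with maxima and minima taken coordinatewise. We call a function \emph{increasing} if it is nondecreasing in each coordinate. For a log-supermodular density, one linear statistic is enough to test the Poincar\'e inequality.

\begin{proposition}\label{prop:mono}
Let $\mu$ be a log-supermodular probability density on $\bR^n$ with bounded support. Let $\bc\in(0,\infty)^n$ and $\kappa>0$. Suppose that
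\begin{equation}\label{eq:crit}
\cov_\mu\bigl(F(\bz),\,\bc\cdot\bz\bigr)\le\kappa\,\bE_\mu[\bc\cdot\nabla F]
\end{equation}
for every smooth increasing $F:\bR^n\to\bR$. Then $\var_\mu f\le\kappa\,\bE_\mu|\nabla f|^2$ for every $f\in C^1(\bR^n)$.
\end{proposition}

The proof is in Appendix~\ref{app:mono}. We apply the criterion to $\bz=(\br',-\br'')$.

\begin{proposition}\label{prop:amp}
In the bounded model and in the unit-spin model, every $C^1$ function $F$ of the amplitudes satisfies
\begin{equation}\label{eq:amp}
\var_\rho F(\br)\le2\pi dR^2\;\bE_\rho|\nabla F(\br)|^2 ,
\end{equation}
where $\nabla F$ is the Euclidean gradient in $\br$.
\end{proposition}

The proof is in Appendix~\ref{app:amp}. The constant depends on neither $J$ nor the $U_u$, and its order in $d$ is optimal. Indeed, take unit spins with $N\ge2$ on a connected graph and let the couplings tend to infinity. All spins then coincide, so $F=\sum_ur'_u$ has variance of order $d^2$, while $|\nabla F|^2=d$.

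\section{Annealed Langevin Sampling with Reflections}\label{sec:alg}

\paragraph{The annealed chain.}
For the Allen--Cahn field we use the geometric path
\[
V^{(\lambda)}(\bx)=(1-\lambda)|\bx|^2/2+\lambda V(\bx),\qquad \rho^{(\lambda)}\propto\ee^{-V^{(\lambda)}},\qquad 0\le\lambda\le1 .
\]
Each $V^{(\lambda)}$ has the form \eqref{eq:V}, with convex site potentials and couplings $\lambda J$. Given a number of steps $K$, put $V_k=V^{(k/K)}$, $Z_k=\int\ee^{-V_k}$ and $\rho_k=\ee^{-V_k}/Z_k$. Thus $Z_0=(2\pi)^{dN/2}$ is known and $Z=Z_K$ is the normalizing constant of the target. Let $\mu_k(\bx,\cdot)$ be the Gaussian density with mean $\bx-\delta\nabla V_k(\bx)$ and covariance $2\delta\bI$.

\begin{algorithm}[H]
\caption{Annealed Langevin Monte Carlo with cluster reflections}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of steps $K$ and step size $\delta$.
\State Draw $\bx_0$ from the standard Gaussian on $\bR^{dN}$ and set $A_0=0$.
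\For{$k=1,\dots,K$}
\State Draw $\by_k\sim\mu_k(\bx_{k-1},\cdot)$.
\State Set $A_k=A_{k-1}+V_{k-1}(\bx_{k-1})-V_k(\by_k)+\log\dfrac{\mu_k(\by_k,\bx_{k-1})}{\mu_k(\bx_{k-1},\by_k)}$.
\State With probability $1/2$ set $\bx_k=\by_k$. Otherwise obtain $\bx_k$ from $\by_k$ by a cluster reflection with couplings $(k/K)J$.
\EndFor
\State \textbf{Output:} the sample $\bx_K$ and the estimate $\hat Z=Z_0\ee^{A_K}$.
\end{algorithmic}
\end{algorithm}

Each iteration takes $\mathcal O(d^2)$ real arithmetic operations and random draws. For unit spins we omit the Langevin step. In that case $\bx_0$ is uniform, $V_k=(k/K)V$, $Z_0=1$, $\by_k=\bx_{k-1}$, and the logarithm in line 5 is dropped.

\paragraph{Jarzynski adjustment.}
Let $P_k$ be the kernel in line 6, and let $\mathbb F$ be the law of the path $(\bx_0,\by_1,\bx_1,\dots,\by_K,\bx_K)$. Let $\mathbb B$ be the law of a path generated backwards: $\bx_K\sim\rho$, then $\by_k\sim P_k(\bx_k,\cdot)$ and $\bx_{k-1}\sim\mu_k(\by_k,\cdot)$. Since $P_k$ is reversible for $\rho_k$,
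\begin{equation}\label{eq:jar}
\frac{\diff\mathbb B}{\diff\mathbb F}
=\prod_{k=1}^K\frac{\rho_k(\by_k)\,\mu_k(\by_k,\bx_{k-1})}{\rho_{k-1}(\bx_{k-1})\,\mu_k(\bx_{k-1},\by_k)}
=\frac{\hat Z}{Z}=:W .
\end{equation}
Hence $\bE[Wf(\bx_K)]=\bE_\rho f$ for bounded $f$, which is the identity of \citet[Proposition~1]{huang2026} for this chain. The same holds for unit spins, with the factors $\mu_k$ omitted. It remains to show that $W$ is close to $1$.

\section{Error Analysis}\label{sec:error}

\paragraph{Spectral gaps.}
For the bounded and unit-spin models put $\Theta=d(1+\bar JR^2)$.

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{ass:ferro} hold.
\begin{enumerate}
\item[(i)] In the bounded model, and in the unit-spin model with $N\ge2$, every $C^1$ function $f$ satisfies
\[
\var_\rho f\le C\Theta^3R^2\,\bE_\rho|\nabla f|^2+C\Theta^{13}\,\cE(f).
\]
\item[(ii)] Under Assumption~\ref{ass:ac}, for every $\lambda\in[0,1]$ and $f\in H^1(\rho^{(\lambda)})$,
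\[
\var_{\rho^{(\lambda)}}f\le(d\Gamma)^C\bigl(\bE_{\rho^{(\lambda)}}|\nabla f|^2+\cE(f)\bigr),
\]
where $\cE$ is the reflection form of $\rho^{(\lambda)}$.
\end{enumerate}
\end{theorem}

For unit spins, reflections of single-site clusters already produce small random rotations, and the gradient term can be removed.

\begin{theorem}\label{thm:wolff}
In the unit-spin model with $N\le4$ and arbitrary nonnegative couplings,
\[
\var_\rho f\le C\,[d(1+\bar J)]^{23}\,\cE(f)\qquad\text{for all }f\in L^2(\rho).
\]
\end{theorem}

Theorems~\ref{thm:gap} and~\ref{thm:wolff} are proved in Appendices~\ref{app:gap} and~\ref{app:wolff}.

\paragraph{Error of the annealed sampler.}
The next result accounts for the lag of the chain and for the discretization together. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:ferro} hold and let $0<\varepsilon\le1$. There is an absolute constant $C_0$ such that Algorithm~\ref{alg} satisfies
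\begin{equation}\label{eq:main}
\bE\bigl|\hat Z/Z-1\bigr|\le\varepsilon
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The target is an Allen--Cahn field satisfying Assumption~\ref{ass:ac}, and
$K\delta\ge M/\varepsilon^2$ and $K\delta^2\le\varepsilon^2/M$, where $M=(d\Gamma)^{C_0}$.
For example, one may take $K=\lceil M^3\varepsilon^{-6}\rceil$ and $\delta=M/(K\varepsilon^2)$.
\item[(ii)] The target is a unit-spin model and $K\ge[2d(1+\bar J)]^{C_0}\varepsilon^{-2}$.
\end{enumerate}
In both cases the law of $\bx_K$ is within $\varepsilon/2$ of $\rho$ in total variation, and $|\hat Z-Z|\le4\varepsilon Z$ with probability at least $3/4$.
\end{theorem}

If $p_K$ is the density of $\bx_K$, the variance-minimizing weight of \citet{huang2026} is $\rho(\bx_K)/p_K(\bx_K)=\bE[W\mid\bx_K]$. It obeys the same bound as $W$, by Jensen's inequality. For these targets there is thus no need to estimate $p_K$.

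\paragraph{The ODE phase.}
The guarantee carries over to the flow ODE. Run Algorithm~\ref{alg} independently $n\ge1$ times, with outputs $\bx^{(i)}$ and weights $W_i$. Put $\bar W=n^{-1}\sum_iW_i$ and $\hat\rho=\sum_iW_i\delta_{\bx^{(i)}}/(n\bar W)$. For $|f|\le1$,
\[
\Bigl|\bE\int f\,\diff\hat\rho-\bE_\rho f\Bigr|
=\Bigl|\bE\Bigl[(1-\bar W)\int f\,\diff\hat\rho\Bigr]\Bigr|\le\varepsilon .
\]
The importance-weighted velocity field of \citet{huang2026} is the exact velocity field of the stochastic interpolant with endpoint law $\hat\rho$ \citep{albergo2023}. Suppose the ODE is solved exactly from a standard Gaussian at time $0$ to a time $t<1$. Its output, averaged over the particles, is then within $\varepsilon/2$ in total variation of the time-$t$ law of the interpolant with endpoint law $\rho$.

\section{Examples}\label{sec:examples}

\subsection{Allen--Cahn Field System}

Consider the energy $\beta\int\{\frac a2|\nabla\phi|^2+\frac1{4a}(1-|\phi|^2)^2\}$ for $\phi:[0,1]^D\to\bR^N$. Discretize it with mesh $h$ and zero Dirichlet or periodic boundary conditions. Up to an additive constant, the result is \eqref{eq:V} with
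\[
J_{uv}=\beta ah^{D-2}\ \text{ for neighbors},\qquad
g_u=\frac{\beta h^D}{4a},\qquad b_u=D\beta ah^{D-2}-2g_u .
\]
For fixed $D$ and $N\le4$, Theorem~\ref{thm:main} gives a cost polynomial in $1/h$, $\beta+1/\beta$, $a+1/a$ and $1/\varepsilon$. The benchmark of \citet{huang2026} is the case $D=N=1$.

The reflection term cannot be dropped from Theorem~\ref{thm:gap}(ii). For the scalar lattice field on a cube of side $L$ in $\mathbb Z^D$, $D\ge2$, the Langevin spectral gap is at most $\ee^{-cL^{D-1}}$ for large $L$ throughout the ordered phase \citep[Theorem~1.3]{gunaratnam2025}.

\subsection{XY and Heisenberg Models}

Take unit spins with $J_{uv}=\beta$ on the edges of any graph with $d$ vertices. Then $\bar J\le\beta d$, so the bounds in Theorems~\ref{thm:wolff} and~\ref{thm:main}(ii) are polynomial in $d$ and $1+\beta$.

For these models the sampler also handles an external field $\sum_uh_u\,\be\cdot x_u$ with $h_u\ge0$ and a common unit direction $\be$. Add a site $0$ with $J_{0u}=h_u$, sample the enlarged model, and apply an orthogonal map that takes $x_0$ to $\be$. The two models have the same normalizing constant.

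\section{Conclusion}\label{sec:conclusion}

With cluster reflections added, annealed Langevin Monte Carlo is a polynomial-time algorithm for ferromagnetic Allen--Cahn fields with at most four components. The same argument gives an inverse polynomial gap for Wolff's algorithm for the XY, Heisenberg and $O(4)$ models.

Three questions remain open. First, we have no result for $N\ge5$. Apart from numerical constants, the restriction enters only through inequality \eqref{eq:ginibre}, which we have available for blocks of one or two components. Second, our exponents are far from the performance observed in practice; only the constant in Proposition~\ref{prop:amp} is shown to have the right order. Third, we have not determined on which graphs annealing remains efficient without the reflections.

\appendix

\section{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

We use two standard facts about log-supermodular densities \citep{karlin1980}. Their marginals are log-supermodular. Also, any two increasing square-integrable functions have nonnegative covariance; this is the FKG inequality.

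\paragraph{Step 1: Smoothing.}
Fix $\eta>0$. Let $\mu_\eta$ be the density of $\by=\bz+\sqrt\eta\,\xi$, where $\bz\sim\mu$ and $\xi$ is an independent standard Gaussian. The joint density is proportional to $\mu(\bz)\ee^{-|\by-\bz|^2/2\eta}$ and is log-supermodular, so $\mu_\eta$ is log-supermodular too. Thus $\Psi=-\log\mu_\eta$ is smooth and satisfies $\partial_i\partial_j\Psi\le0$ for $i\ne j$. Its Hessian $\eta^{-1}\bI-\eta^{-2}\cov(\bz\mid\by)$ is bounded, because $\mu$ has bounded support.

Put $S(\by)=\bc\cdot\by$ and $\kappa'=\kappa+\eta$. Let $F\in C^1$ have bounded nonnegative partial derivatives. Then $F_\eta(\bz)=\bE F(\bz+\sqrt\eta\,\xi)$ is smooth and increasing. By Gaussian integration by parts and \eqref{eq:crit},
\begin{equation}\label{eq:crit2}
\cov_{\mu_\eta}(F,S)=\cov_\mu(F_\eta,S)+\eta\,\bE_{\mu_\eta}[\bc\cdot\nabla F]
\le\kappa'\,\bE_{\mu_\eta}[\bc\cdot\nabla F].
\end{equation}

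\paragraph{Step 2: The semigroup is monotone.}
Let $T_t$ be the semigroup of $\diff\bY_t=-\nabla\Psi(\bY_t)\diff t+\sqrt2\,\diff{\bf w}_t$. It is self-adjoint on $L^2(\mu_\eta)$. Its Dirichlet form is $\bE_{\mu_\eta}|\nabla f|^2$, whose domain contains the Lipschitz functions, and its invariant functions are constant \citep{bakry2014}.

The Jacobian $D_t=\partial\bY_t/\partial\bY_0$ solves $\dot D_t=-\nabla^2\Psi(\bY_t)D_t$ with $D_0=\bI$. The matrix $-\nabla^2\Psi$ is bounded and has nonnegative off-diagonal entries. Hence $D_t$ is bounded for each $t$ and has nonnegative entries. For $f\in C^1$ with bounded gradient, $\nabla T_tf=\bE[D_t^\top\nabla f(\bY_t)]$. It follows that $T_tS$ is $C^1$ with bounded nonnegative partial derivatives, and that
\begin{equation}\label{eq:dom}
|\partial_if|\le Lc_i\ \text{ for all }i\quad\Longrightarrow\quad
|\partial_iT_tf|\le L\,\partial_iT_tS\ \text{ for all }i .
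\end{equation}

\paragraph{Step 3: Decay of the linear statistic.}
Let $\varphi(t)=\cov_{\mu_\eta}(T_tS,S)$. Applying \eqref{eq:crit2} to $F=T_tS$ gives
\[
-\varphi'(t)=\bE_{\mu_\eta}[\bc\cdot\nabla T_tS]\ge\varphi(t)/\kappa' ,
\]
so $\varphi(t)\le\varphi(0)\ee^{-t/\kappa'}$. The function $\varphi$ is the Laplace transform of the spectral measure of $S-\bE S$. That measure is therefore supported in $[1/\kappa',\infty)$, and
\[
\bE_{\mu_\eta}|\nabla T_tS|^2\le|\bc|^2\ee^{-2t/\kappa'} .
\]

\paragraph{Step 4: General functions.}
Let $f\in C^1$ have compact support, and let $m_f$ be the spectral measure of $f-\bE f$. Since all $c_i>0$, \eqref{eq:dom} applies with some finite $L$. Hence
\[
\int s\,\ee^{-2st}\,m_f(\diff s)=\bE_{\mu_\eta}|\nabla T_tf|^2\le L^2|\bc|^2\ee^{-2t/\kappa'}\qquad(t\ge0).
\]
Letting $t\to\infty$ shows that $m_f$ has no mass in $(0,1/\kappa')$. It has none at $0$ either. Therefore $\var_{\mu_\eta}f\le\kappa'\,\bE_{\mu_\eta}|\nabla f|^2$. Let $\eta\to0$. Since $\mu$ has bounded support, the restriction to compactly supported $f$ can be removed. \qed

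\section{Proof of Proposition~\ref{prop:amp}}\label{app:amp}

We use the Griffiths--Ginibre inequalities \citep{ginibre1970}. In a unit-spin model with one or two components and nonnegative couplings, for all sites $u,v,w,z$,
\begin{equation}\label{eq:ginibre}
\bE[s_u\cdot s_v]\ge0,\qquad\cov(s_u\cdot s_v,\;s_w\cdot s_z)\ge0 .
\end{equation}
Steps 1--3 concern the bounded model.

\paragraph{Step 1: Log-supermodularity.}
For $m\in\{1,2\}$ and ${\bf a}\in[0,\infty)^d$, let
\[
\mathcal Z_m({\bf a})=\int_{(S^{m-1})^d}\exp\Bigl\{\sum_{u<v}J_{uv}a_ua_v\,s_u\cdot s_v\Bigr\}\prod_u\sigma(\diff s_u).
\]
For $u\ne v$, \eqref{eq:ginibre} gives
\[
\partial_u\partial_v\log\mathcal Z_m
=J_{uv}\bE[s_u\cdot s_v]+\sum_{w,z}J_{uw}J_{vz}a_wa_z\cov(s_u\cdot s_w,\;s_v\cdot s_z)\ge0 .
\]
For $N\ge2$, the density of $\br$ on the nonnegative orthant is proportional to
\[
\mathcal Z_p(\br')\,\mathcal Z_q(\br'')\prod_u(r'_u)^{p-1}(r''_u)^{q-1}\,
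\ee^{-U_u(r_u'^2+r_u''^2)}\,{\bf 1}\{r_u'^2+r_u''^2\le R^2\}.
\]
We check that each factor is log-supermodular in $\bz=(\br',-\br'')$. For the first two this follows from the preceding inequality, since reversing all the coordinates of a block preserves the signs of mixed derivatives. For the powers it is trivial. For the exponential, the mixed derivative of its logarithm in $(r'_u,-r''_u)$ is $4r'_ur''_uU_u''\ge0$. Finally, take two points of the quarter disc. The point with the larger $r'$ and the smaller $r''$ lies in the quarter disc, and so does the point with the smaller $r'$ and the larger $r''$.

Thus $\bz$ has a log-supermodular density. For $N=1$ the same holds for $\bz=\br'$, whose density is $\mathcal Z_1$ times a product of functions of single coordinates. By Proposition~\ref{prop:mono}, it remains to verify \eqref{eq:crit} with $\kappa=2\pi dR^2$.

\paragraph{Step 2: Rotations, for $N\ge2$.}
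Let $(\omega',\omega'')\in\bR^p\times\bR^q$ be uniform on $S^{N-1}$, and put $m'=\bE|\omega'|$ and $m''=\bE|\omega''|$. For $N=2,3,4$ the pair $(m',m'')$ equals $(2/\pi,2/\pi)$, $(1/2,\pi/4)$ and $(2/3,2/3)$. Define $\bc$ and $S$ by
\[
S(\bx)=\bc\cdot\bz(\bx)=\sum_u\Bigl(\frac{r'_u}{m'}-\frac{r''_u}{m''}\Bigr).
\]
Then $1\le c_i\le2$ and $|S|\le2dR$.

Let $O$ be a Haar-distributed element of $SO(N)$, independent of $\bx\sim\rho$, acting on all spins simultaneously. For each fixed $\bx$, the choice of $m'$ and $m''$ gives $\bE_OS(O^{-1}\bx)=0$. Let $F$ be smooth and increasing, and put $G(\bx)=F(\bz(\bx))$. Since $\rho$ is rotation invariant, $\bE S=0$ and $\bE[S(\bx)G(O\bx)]=\bE[S(O^{-1}\bx)G(\bx)]=0$. Therefore
\[
\cov(G,S)=\bE\bigl[S(\bx)\{G(\bx)-G(O\bx)\}\bigr]\le2dR\;\bE|G(\bx)-G(O\bx)| .
\]
Write $O=\ee^{A}$ with $A$ antisymmetric and $\|A\|_{\rm op}\le\pi$. Each coordinate of $\bz(\ee^{tA}\bx)$ is $\pi R$-Lipschitz in $t$, and $\ee^{tA}\bx$ has law $\rho$ for each $t$. Since $\partial_iF\ge0$,
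\[
\bE|G(\bx)-G(O\bx)|\le\pi R\int_0^1\sum_i\bE\,\partial_iF\bigl(\bz(\ee^{tA}\bx)\bigr)\diff t
\le\pi R\,\bE[\bc\cdot\nabla F].
\]
This proves \eqref{eq:crit}.

\paragraph{Step 3: The scalar case.}
Now $N=1$ and $r_u=|x_u|$. We show that for each site $u$ and each smooth increasing $F$,
\begin{equation}\label{eq:scalar}
\cov(F(\br),r_u)\le R^2\sum_w\bE\,\partial_wF(\br).
\end{equation}
Summing over $u$ then gives \eqref{eq:crit} with $\bc=(1,\dots,1)$ and $\kappa=dR^2$.

Fix $\eta>0$. Let $h_v(y)=\exp\{-U_v(y)-\eta/(R^2-y)\}$ for $y<R^2$, and $h_v(y)=0$ otherwise. This function is smooth and log-concave. Put
\[
\Phi(\by)=F\bigl((\sqrt{y_v+\eta})_v\bigr),\qquad\psi(s)=\tanh(s/\eta).
\]
For $\bt\in[0,R^2)^d$ define
\[
[G]_\bt=\int G\;\ee^{\sum_{v<w}J_{vw}x_vx_w}\prod_vh_v(x_v^2+t_v)\,\diff\bx,\qquad
\langle G\rangle_\bt=[G]_\bt/[1]_\bt ,
\]
where functions of $\by$ are evaluated at $y_v=x_v^2+t_v$. Under $\langle\cdot\rangle_\bt$ the amplitudes have a log-supermodular density, as in Step 1, so the FKG inequality applies.

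For a family $H=(H_v)_v$ of functions of $\bt$, set
\[
(\mathcal TH)_v=-2\,\partial_{t_v}H_v-\sum_wJ_{vw}H_w .
\]
On functions of $\by$ we have $\partial_{x_v}=2x_v\partial_{t_v}$. Integration by parts in $x_v$ therefore shows, for smooth $\chi=\chi(\bx)$ and $G=G(\by)$, that
\begin{equation}\label{eq:ibp}
H_v=[x_v\chi G]_\bt\ \text{ for all }v\quad\Longrightarrow\quad(\mathcal TH)_v=[(\partial_v\chi)\,G]_\bt .
\end{equation}
Consider
\[
H_v(\bt)=[x_v\psi(x_u)\Phi]_\bt-[x_v\psi(x_u)]_\bt\langle\Phi\rangle_\bt-2R\sum_w[x_vx_w\,\partial_w\Phi]_\bt .
\]
By \eqref{eq:ibp} and the product rule,
\begin{equation}\label{eq:TH}
(\mathcal TH)_v={\bf 1}\{v=u\}\,[1]_\bt\cov_\bt\bigl(\psi'(x_u),\Phi\bigr)
+2[x_v\psi(x_u)]_\bt\,\partial_{t_v}\langle\Phi\rangle_\bt-2R\,[\partial_v\Phi]_\bt .
\end{equation}
The covariance is nonpositive by FKG, because $\psi'(x_u)$ is a decreasing function of $r_u$. Since $(\log h_v)'$ is nonincreasing, FKG also gives
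\[
\partial_{t_v}\langle\Phi\rangle_\bt=\langle\partial_v\Phi\rangle_\bt+\cov_\bt\bigl(\Phi,(\log h_v)'(y_v)\bigr)\le\langle\partial_v\Phi\rangle_\bt .
\]
Conditioning on the amplitudes and using the first inequality in \eqref{eq:ginibre}, we get $0\le[x_v\psi(x_u)]_\bt\le R\,[1]_\bt$. As $\partial_v\Phi\ge0$, \eqref{eq:TH} yields $\mathcal TH\le0$.

The functions $H_v$ are bounded, and $H_v\to0$ as $t_v\to R^2$. Integrating $(\mathcal TH)_v\le0$ in $t_v$ gives
\[
H_v(\bt)\le\frac12\int_0^{R^2-t_v}\sum_wJ_{vw}H_w(\bt+s\be_v)\,\diff s .
\]
Let $\theta=\bar J+1$ and $H^*=\sup_{v,\bt}\ee^{\theta\sum_wt_w}\max\{H_v(\bt),0\}<\infty$. The last inequality implies $H^*\le(\bar J/2\theta)H^*$, so $H^*=0$. In particular $H_u(0)\le0$, which means
\[
\cov_0\bigl(x_u\psi(x_u),\Phi\bigr)\le2R\sum_w\langle x_ux_w\,\partial_w\Phi\rangle_0
\le R^2\sum_w\Bigl\langle(\partial_wF)\bigl((\sqrt{x_v^2+\eta})_v\bigr)\Bigr\rangle_0 .
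\]
Letting $\eta\to0$ proves \eqref{eq:scalar} by dominated convergence.

\paragraph{Step 4: Unit spins.}
Take $R=1$ and $U_u(y)=-ky$. As $k\to\infty$, the bounded model converges weakly to the unit-spin model. The constant in \eqref{eq:amp} does not depend on $k$, so the inequality passes to the limit. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The following lemma is essentially the theorem of \citet{guo2018} combined with the comparison of \citet{ullrich2014}. We need it uniformly over unequal couplings, so we reproduce their argument, which uses the coupling of \citet{grimmett2009}.

\begin{lemma}\label{lem:ising}
In the Ising model on $d$ sites with arbitrary nonnegative couplings, $\var f\le2d^9\,\cE(f)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of pairs with $J_e>0$, so $|E|\le d^2/2$. Put $\theta_e=\tanh J_e$. The set $\omega$ of open pairs has law $\nu(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}(\ee^{2J_e}-1)$, where $k(\omega)$ counts the clusters.

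For $\xi\subset E$, let $w(\xi)=\prod_{e\in\xi}\theta_e$ and let $\partial\xi$ be the set of vertices of odd degree. Put $w_0=\sum_{\partial\xi=\emptyset}w(\xi)$. Let $Q_\xi$ be the law of the set obtained by adding each $e\notin\xi$ to $\xi$ independently with probability $\theta_e$. Then
\[
w(\xi)Q_\xi(\omega)={\bf 1}\{\xi\subset\omega\}\prod_{e\in\omega}\theta_e\prod_{e\notin\omega}(1-\theta_e).
\]
The number of $\xi\subset\omega$ with $\partial\xi=A$ is either $0$ or $2^{|\omega|-d+k(\omega)}$, and it is the latter for $A=\emptyset$. Since $2\theta_e/(1-\theta_e)=\ee^{2J_e}-1$,
\begin{equation}\label{eq:even}
\sum_{\partial\xi=A}w(\xi)Q_\xi\le w_0\,\nu,\qquad\text{with equality for }A=\emptyset .
\end{equation}

For a function $F(\omega)$, put $G(\xi)=Q_\xi F$ and
\[
D_e(\omega)={\bf 1}\{e\notin\omega\}\bigl(F(\omega\cup e)-F(\omega)\bigr)^2,\qquad
\mathcal D=\sum_e\theta_e\,\nu(D_e).
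\]
The Efron--Stein and Jensen inequalities give
\[
\var_{Q_\xi}F\le\sum_e\theta_eQ_\xi D_e,\qquad
\bigl(G(\xi\cup e)-G(\xi)\bigr)^2\le Q_\xi D_e\quad(e\notin\xi).
\]
By the equality in \eqref{eq:even},
\[
\var_\nu F\le\mathcal D+\frac1{2w_0^2}\sum_{\partial\xi=\partial\xi'=\emptyset}w(\xi)w(\xi')\bigl(G(\xi)-G(\xi')\bigr)^2 .
\]

For each edge set with all degrees even, fix an ordering that traverses it one cycle after another. Every initial segment then has zero or two odd vertices. Switch the edges of $\xi\triangle\xi'$ in this order, in $\xi$ and $\xi'$ simultaneously. This preserves the symmetric difference and the product of the weights. At a step that switches $e$, the first set moves between $\zeta$ and $\zeta\cup e$, for some $\zeta\not\ni e$. Let $\zeta'$ be the value of the second set when the first is $\zeta\cup e$. Then $w(\xi)w(\xi')=\theta_ew(\zeta)w(\zeta')$ and $|\partial\zeta|,|\partial\zeta'|\in\{0,2\}$.

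The triple $(\zeta,e,\zeta')$ determines $\xi\triangle\xi'$ and the step, so it arises from at most two pairs $(\xi,\xi')$. There are at most $d^2$ vertex sets of size $0$ or $2$. The Cauchy--Schwarz inequality along the path and \eqref{eq:even} now give
\[
\var_\nu F\le(1+|E|d^4)\,\mathcal D\le2d^6\,\mathcal D .
\]

Given the spins $s$, a pair $e$ with equal spins is open with probability $1-\ee^{-2J_e}\ge\theta_e$. Given $\omega$, the spins of $e$ are equal with probability at least $1/2$. Hence
\[
\theta_e\nu(D_e)\le2\,\bE\var(F\mid s,\omega\setminus e)\le2\,\bE\var(F\mid s).
\]
Take $F=\bE[f\mid\omega]$, for which $\bE\var(F\mid s)\le\bE(F-f)^2=\bE\var(f\mid\omega)$. Then
\[
\var f=\bE\var(f\mid\omega)+\var_\nu F\le3d^8\,\bE\var(f\mid\omega).
\]
Finally, each cluster is selected for reflection with probability at least $1/d$. The Efron--Stein inequality for the cluster signs gives $\bE\var(f\mid\omega)\le(d/2)\,\cE(f)$.
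\end{proof}

We now prove the theorem.

\paragraph{Step 1: Conditioning on the amplitudes.}
Write $x'_u=r'_us'_u$ and $x''_u=r''_us''_u$. Given $\br$, the directions $s'$ and $s''$ are independent unit-spin models with $p$ and $q$ components. Their couplings are $J_{uv}r'_ur'_v$ and $J_{uv}r''_ur''_v$, with row sums at most $\bar JR^2$.

In the unit-spin model, first extend $f$ to a $C^1$ function on $\bR^{dN}$ that is constant in each radial direction near the spheres. Let $F(\br)=\bE[f\mid\br]$. Its expression as a ratio of integrals over $s'$ and $s''$ defines a $C^1$ function for all real $\br$, and
\[
\frac{\partial F}{\partial r'_u}=\bE\bigl[s'_u\cdot\nabla_{x'_u}f\,\big|\,\br\bigr]
+\cov\Bigl(f,\;s'_u\cdot\sum_vJ_{uv}x'_v\,\Big|\,\br\Bigr).
\]
The same formula holds for the second block. On the support of $\rho$ it follows that
\[
|\nabla F|^2\le2\,\bE\bigl[|\nabla f|^2\,\big|\,\br\bigr]+4d\bar J^2R^2\var(f\mid\br).
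\]
Proposition~\ref{prop:amp} and the law of total variance yield
\begin{equation}\label{eq:red}
\var f\le CdR^2\,\bE|\nabla f|^2+C\Theta^2\,\bE\var(f\mid\br).
\end{equation}
By conditional independence,
\begin{equation}\label{eq:tens}
\bE\var(f\mid\br)\le\bE\var(f\mid\br,s'')+\bE\var(f\mid\br,s').
\end{equation}

\paragraph{Step 2: One or two components.}
Suppose a block consists of the single coordinate $j$. Its conditional law is then an Ising model, and the reflection with axis $\be_j$ is exactly the cluster move of that model. By Lemma~\ref{lem:ising}, its term in \eqref{eq:tens} is at most $2d^9\cE_{\be_j}(f)$. For $N\le2$ we obtain
\begin{equation}\label{eq:N2}
\var f\le CdR^2\,\bE|\nabla f|^2+C\Theta^{11}\sum_{j}\cE_{\be_j}(f).
\end{equation}

\paragraph{Step 3: Three or four components.}
The conditional law of a block with two coordinates is an XY model, to which \eqref{eq:N2} applies. Its parameter $\Theta$ is at most that of the full model. Its spherical gradient is at most $R|\nabla f|$ in norm. By \eqref{eq:bond}, its reflections along the two coordinate axes coincide with those of the full model. Hence each term in \eqref{eq:tens} is bounded by the right side of \eqref{eq:N2}. Substituting in \eqref{eq:red}, we get for all $N\le4$
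\[
\var f\le C\Theta^3R^2\,\bE|\nabla f|^2+C\Theta^{13}\sum_{j=1}^N\cE_{\be_j}(f).
\]
By orthogonal invariance, this holds with any orthonormal basis in place of $(\be_j)$. Averaging over the basis proves (i).

\paragraph{Step 4: Unbounded spins.}
Under Assumption~\ref{ass:ac},
\[
\bx\cdot\nabla V\ge\sum_u\bigl(4\Gamma^{-1}|x_u|^4-3\Gamma|x_u|^2\bigr)\ge|\bx|^2-d\Gamma^3 .
\]
Put $B=d\Gamma^3+dN$. For every $\lambda\in[0,1]$ it follows that
\begin{equation}\label{eq:diss}
\bx\cdot\nabla V^{(\lambda)}-dN\ge|\bx|^2-B .
\end{equation}
Let $f\in C^1$ be bounded with bounded gradient, and take expectations under $\rho^{(\lambda)}$. Integration by parts gives
\[
\bE\bigl[f^2(\bx\cdot\nabla V^{(\lambda)}-dN)\bigr]=2\,\bE[f\,\bx\cdot\nabla f]
\le\tfrac12\bE[|\bx|^2f^2]+2\,\bE|\nabla f|^2 .
\]
With \eqref{eq:diss}, this gives $\bE[|\bx|^2f^2]\le2B\,\bE f^2+4\,\bE|\nabla f|^2$. Set $R^2=4B$ and $\Omega=\{\max_u|x_u|\le R\}$. Then
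\[
\bE[f^2;\Omega^c]\le\tfrac12\bE f^2+B^{-1}\bE|\nabla f|^2 .
\]
Subtract a constant so that $\bE[f\mid\Omega]=0$. The conditional law given $\Omega$ is a bounded model with $\Theta\le(d\Gamma)^C$, and reflections preserve $\Omega$. Part (i) therefore gives
\[
\bE[f^2;\Omega]\le(d\Gamma)^C\bigl(\bE|\nabla f|^2+\cE(f)\bigr).
\]
Add the last two inequalities, absorb $\frac12\bE f^2$, and use $\var f\le\bE f^2$. This proves (ii) for such $f$, and the general case follows by density. \qed

\section{Proof of Theorem~\ref{thm:wolff}}\label{app:wolff}

The case $N=1$ is Lemma~\ref{lem:ising}. Let $N\ge2$ and $\eta=1/\Theta$. Write $\bx^{u,s}$ for $\bx$ with $x_u$ replaced by $s$, and put
\[
\Delta_u(\bx)^2=\int_{|s-x_u|\le\eta}\bigl(f(\bx^{u,s})-f(\bx)\bigr)^2\sigma(\diff s).
\]

\paragraph{Step 1: Single-site clusters.}
Let $s=x_u-2(\bn\cdot x_u)\bn$ with $\bn$ uniform. The law of $s$ is invariant under orthogonal maps that fix $x_u$. The angle $\vartheta\in[0,\pi]$ between $s$ and $x_u$ satisfies $|\bn\cdot x_u|=\sin(\vartheta/2)$. It therefore has density $\cos^{N-2}(\vartheta/2)/I$, where $I=\int_0^\pi\sin^{N-2}\vartheta\,\diff\vartheta$. For a uniform point the density of the angle is $\sin^{N-2}\vartheta/I$. So $s$ has density $|s-x_u|^{2-N}\ge1/4$ with respect to $\sigma$.

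By \eqref{eq:bond}, the cluster of $u$ is $\{u\}$ with probability at least $\ee^{-\bar J|s-x_u|}$. This is at least $\ee^{-1}$ when $|s-x_u|\le\eta$. Hence
\begin{equation}\label{eq:loc}
\sum_u\bE\Delta_u^2\le8\ee\,d\,\cE(f).
\end{equation}

\paragraph{Step 2: Smoothing.}
Choose a smooth symmetric Markov density $k(x,s)$ on $(S^{N-1},\sigma)$ that vanishes for $|x-s|>\eta$ and satisfies $k+|\nabla_xk|\le C\eta^{-N}$. A normalized bump function of $|x-s|/\eta$ will do. Let $M_u$ be the operator that applies this kernel at site $u$. Since $\int\nabla_xk(x,s)\,\sigma(\diff s)=0$,
\[
|f-M_uf|+|\nabla_uM_uf|\le C\Theta^4\Delta_u .
\]
Moving every spin by at most $\eta$ changes $V$ by at most $d\bar J\eta\le1$. By Jensen's inequality and the symmetry of $k$, any product of the $M_u$ over distinct sites has norm at most $\sqrt\ee$ on $L^2(\rho)$.

The function $\tilde f=M_1\cdots M_df$ is smooth, and
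\[
f-\tilde f=\sum_uM_1\cdots M_{u-1}(f-M_uf),\qquad
\nabla_u\tilde f=\Bigl(\prod_{v\ne u}M_v\Bigr)\nabla_uM_uf .
\]
Together with \eqref{eq:loc}, this gives
\[
\bE(f-\tilde f)^2+\bE|\nabla\tilde f|^2\le Cd\,\Theta^8\sum_u\bE\Delta_u^2\le C\Theta^{10}\,\cE(f).
\]

\paragraph{Step 3: Combining the bounds.}
We have $\cE(\tilde f)\le2\cE(f)+4\,\bE(f-\tilde f)^2\le C\Theta^{10}\cE(f)$. Theorem~\ref{thm:gap}(i) then gives $\var\tilde f\le C\Theta^{23}\cE(f)$. Since $\var f\le2\var\tilde f+2\,\bE(f-\tilde f)^2$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with an $L^2$ bound of a standard kind for annealed importance sampling.

\begin{lemma}\label{lem:ais}
Let $\rho_k\propto\ee^{-kH/K}\rho_0$, where $H\ge0$ and $\bE_{\rho_0}H^2\le B_1^2$. Let $Q_k$ be a Markov kernel that preserves $\rho_k$ and has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\rho_k)$, where $0<\gamma\le1$. Draw $\bx_0\sim\rho_0$ and $\bx_k\sim Q_k(\bx_{k-1},\cdot)$. Put $w_k=\rho_k/\rho_{k-1}$ and $W^*_k=\prod_{j\le k}w_j(\bx_{j-1})$. If $K\gamma\ge4B_1$, then $\bE W^*_K=1$ and
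\[
\bE(W^*_K)^2\le\exp\{8B_1^2/(K\gamma)\}.
\]
\end{lemma}

\begin{proof}
Invariance and induction give $\bE[W_k^*f(\bx_k)]=\bE_{\rho_k}f$, so the mean is $1$. Put $\eta=B_1/K\le\gamma/4$. Tilting by a decreasing function of $H$ does not increase the mean of $H^2$, so $\bE_{\rho_k}H^2\le B_1^2$ for all $k$. Jensen's inequality gives $\bE_{\rho_{k-1}}\ee^{-H/K}\ge\ee^{-\eta}$. Hence
\[
w_k\le\ee^\eta,\qquad\|w_k-1\|_{L^2(\rho_{k-1})}\le\eta\ee^\eta,\qquad\|w_k^2-1\|_{L^2(\rho_{k-1})}\le3\eta .
\]
Define $h_k$ by $\bE[(W_k^*)^2f(\bx_k)]=\bE_{\rho_k}[h_kf]$. Then $h_0=1$ and $h_k=Q_k^\dagger(w_kh_{k-1})$, where $Q_k^\dagger$ is the adjoint in $L^2(\rho_k)$. Let $m_k$ and $s_k$ be the mean and standard deviation of $h_k$ under $\rho_k$. We have
\begin{align*}
m_k&=\bE_{\rho_{k-1}}[w_k^2h_{k-1}]\le(1+2\eta^2)m_{k-1}+3\eta s_{k-1},\\
s_k&\le(1-\gamma)\|w_kh_{k-1}-m_{k-1}\|_{L^2(\rho_k)}
\le(1-\gamma)\ee^{3\eta/2}(s_{k-1}+\eta m_{k-1}).
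\end{align*}
Put $\bar m_k=\max_{j\le k}m_j$. Since $(1-\gamma)\ee^{3\eta/2}\le1-\gamma/2$ and $s_0=0$, the second line gives $s_k\le2\eta\bar m_k/\gamma$. The first then gives $\bar m_k\le(1+8\eta^2/\gamma)\bar m_{k-1}$. As $\bE(W_K^*)^2=m_K$, the bound follows.
\end{proof}

\paragraph{Step 1: Unit spins.}
Take $H=\sum_{u<v}J_{uv}(1-x_u\cdot x_v)$, which lies in $[0,\Theta]$, and $Q_k=P_k$. The lazy kernel $P_k$ is positive semidefinite, so Theorem~\ref{thm:wolff} allows $\gamma=(C\Theta^{23})^{-1}$. Here $W=W_K^*$. Lemma~\ref{lem:ais} gives $\var W\le\varepsilon^2$ once $K\ge C\Theta^{25}\varepsilon^{-2}$, which proves \eqref{eq:main} in case (ii). Steps 2--4 treat case (i).

\paragraph{Step 2: Contraction of an ideal step.}
Let $\mathcal L_k$ be the Langevin generator for $V_k$, and put $Q_k=\ee^{\delta\mathcal L_k}P_k$. Thus $Q_k$ runs the exact diffusion for time $\delta$ and then applies line 6. The hypotheses give $\delta\le\varepsilon^4/M^2\le1/4$. Norms in this step are in $L^2(\rho_k)$, and $\cE_P(f)=\langle f,(I-P_k)f\rangle=\cE(f)/2$. By Theorem~\ref{thm:gap}(ii), there is $\kappa\in[1,(d\Gamma)^C]$, independent of $k$, such that $\var h\le\kappa(\|\nabla h\|^2+\cE_P(h))$ for all $h\in H^1(\rho_k)$.

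For $f$ of mean zero, put $g=P_kf$ and $h=\ee^{\delta\mathcal L_k}g$. The spectral theorem gives
\[
\cE_P(g)\le\|f\|^2-\|g\|^2,\qquad
\max\bigl\{2\delta\|\nabla h\|^2,\;\|g-h\|^2\bigr\}\le\|g\|^2-\|h\|^2 .
\]
Also $\cE_P(h)\le2\cE_P(g)+2\|g-h\|^2$. Therefore
\[
\|h\|^2\le\kappa\Bigl(2+\frac1{2\delta}\Bigr)\bigl(\|f\|^2-\|h\|^2\bigr)\le\frac\kappa\delta\bigl(\|f\|^2-\|h\|^2\bigr).
\]
So $Q_k$ has norm at most $(1+\delta/\kappa)^{-1/2}\le1-\gamma$ on mean-zero functions, with $\gamma=\delta/(4\kappa)$.

\paragraph{Step 3: The ideal weights.}
Let $\mathbb F^*$ and $\mathbb B^*$ be the path laws obtained from $\mathbb F$ and $\mathbb B$ by replacing each $\mu_k$ with the exact diffusion kernel. That kernel is reversible for $\rho_k$, so the computation in \eqref{eq:jar} gives $\diff\mathbb B^*/\diff\mathbb F^*=W_K^*$.

Let $H$ be $V-|\bx|^2/2$ minus its infimum. The infimum is at least $-Cd\Gamma^3$, so Gaussian moments give $\bE_{\rho_0}H^2\le B_1^2$ with $B_1=(d\Gamma)^C$. If $C_0$ is large enough, then $K\delta\ge400\kappa B_1^2/\varepsilon^2$. Lemma~\ref{lem:ais} then applies and gives $\var W_K^*\le\ee^{0.08\varepsilon^2}-1\le\varepsilon^2/9$. Writing $\|\cdot\|_1$ for the $L^1$ distance between measures,
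\begin{equation}\label{eq:ideal}
\|\mathbb B^*-\mathbb F^*\|_1\le\varepsilon/3 .
\end{equation}

\paragraph{Step 4: Discretization.}
By \eqref{eq:diss} and Young's inequality,
\[
\mathcal L_k|\bx|^{12}\le12|\bx|^{10}\bigl(B+12-|\bx|^2\bigr)\le2\bigl\{(B+12)^6-|\bx|^{12}\bigr\}.
\]
So the bound $\bE|\bY|^{12}\le(B+12)^6$ holds under every $\rho_k$ and is preserved by each of the diffusions. Reflections preserve $|\bx|$. The bound therefore holds at all times along both ideal processes.

We also have $|\nabla V_k|\le C\Gamma(1+|\bx|^3)$ and $\|\nabla^2V_k\|_{\rm op}\le C\Gamma(1+|\bx|^2)$. Let $(\bY_s)_{0\le s\le\delta}$ be a diffusion segment of either ideal process. Then $\bE|\bY_s-\bY_0|^4\le(d\Gamma)^Cs^2$, and by the Cauchy--Schwarz inequality
\[
\bE|\nabla V_k(\bY_s)-\nabla V_k(\bY_0)|^2\le(d\Gamma)^Cs .
\]
The kernel $\mu_k$ corresponds to freezing the drift at $-\nabla V_k(\bY_0)$. By Girsanov's theorem, the expected relative entropy of the exact step with respect to $\mu_k$ is at most
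\[
\frac14\int_0^\delta\bE|\nabla V_k(\bY_s)-\nabla V_k(\bY_0)|^2\diff s\le(d\Gamma)^C\delta^2 .
\]
The chain rule gives
\[
\mathrm{KL}(\mathbb F^*\,\|\,\mathbb F)+\mathrm{KL}(\mathbb B^*\,\|\,\mathbb B)\le(d\Gamma)^CK\delta^2 .
\]
If $C_0$ is large enough, Pinsker's inequality makes $\|\mathbb F^*-\mathbb F\|_1$ and $\|\mathbb B^*-\mathbb B\|_1$ at most $\varepsilon/3$. With \eqref{eq:jar} and \eqref{eq:ideal}, we conclude that $\bE|W-1|=\|\mathbb B-\mathbb F\|_1\le\varepsilon$.

\paragraph{Step 5: Consequences.}
In both cases $\bx_K$ has law $\rho$ under $\mathbb B$, so \eqref{eq:main} gives the total variation bound. The bound on $\hat Z$ follows from \eqref{eq:main} by Markov's inequality. \qed

\end{document}
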